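# Regulated Exact Scheduling: the Trade-off between Broadcast Rate and Variance for Poisson Jobs with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system with adjustable service capacity pays for fluctuations in that capacity. For stationary Poisson arrivals of rate $\Lambda$ with strict demands and deadlines, Nakahira, Ferragut and Wierman proved that Exact Scheduling has the least capacity variance among policies in which jobs share no information. We let a coordinator broadcast to the jobs, and ask how many bits per unit time it needs to reach variance $V$. We assume that sojourn times are bounded and that some jobs have positive laxity. First, we show that Exact Scheduling remains optimal among all policies of zero bit rate, even if the coordinator knows the future. Next, we determine the least bit rate for every $\Lambda$ and every $V$ above a constant, up to factors in the rate and in $V$ that depend only on the job distribution. The answer is an explicit water-filling integral, and an online policy attains it. If the least laxity $\ell_0$ is positive, then $(1+o(1))\ell_0^{-1}\log_2(\Lambda/V)$ bits per unit time suffice as $\Lambda/V\to\infty$. This constant is optimal when the demands at laxity $\ell_0$ cover an interval longer than $\ell_0$. Finally, when shared information is delayed by less than the largest laxity, we find the optimal variance up to an additive constant.

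## 1. Introduction

A charging facility or a data center can change its service capacity quickly, but the changes are costly. Deadlines leave some freedom in when each job is served, and a scheduler can use this freedom to keep the capacity steady. How well it can do so depends on how much the jobs are told about one another.

Nakahira, Ferragut and Wierman [1] settled the case in which they are told nothing. Jobs arrive at Poisson rate $\Lambda$, each with a demand $\sigma$ and a sojourn time $\tau$. Their main theorem says that the best distributed policy is *Exact Scheduling*, which serves each job at rate $\sigma/\tau$ and has variance
$$V_{\rm ES}=\Lambda\,\mathbb E[\sigma^2/\tau].$$
They bounded the ratio of $V_{\rm ES}$ to the centralized optimum by a quantity linear in $\Lambda$. They also observed in simulations that one shared variable improves performance, and they proposed partially centralized schedulers as an open direction.

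This paper extends their theorem across the range between distributed and centralized scheduling. We measure centralization by the number of bits per unit time that a coordinator broadcasts.

**Contributions of this paper.** We assume throughout that arrivals are stationary Poisson, requirements are strict, sojourn times are bounded, and the laxity $\ell=\tau-\sigma$ is positive with positive probability.

We first prove that Exact Scheduling is optimal among all policies of zero bit rate, and we bound what a small positive rate can gain (Theorem 1). This contains the main theorem of [1].

Our main result (Theorem 2) concerns the least bit rate that achieves variance $V$. For all $\Lambda$ and all $V$ above a constant, this rate equals
$$\int_0^\infty\log_2^+\frac{\Lambda\psi(1/\omega)}{V}\,d\omega,\qquad\text{where}\quad\psi(h)=\mathbb E\left[\frac{(h\wedge\tau-\ell)_+^2}{h\wedge\tau}\right],$$
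up to constant factors in the rate and in $V$. The constants depend only on the job distribution. The lower bound allows the coordinator to know the future. The upper bound is attained by an online policy, *Regulated Exact Scheduling*, which meets every demand and deadline.

When the laxity is bounded away from zero and a support condition holds, we obtain the exact leading constant (Theorem 3). We also explain the function $\psi$. If shared information arrives with delay $h$ and $\mathbb P(\ell>h)>0$, the optimal variance is $\Lambda\psi(h)+O(1)$ (Theorem 4).

**Related work.** The closest result is that of [1]. Our communication model is a dynamic version of the coordination complexity of Cummings et al. [2], who study one-shot problems. For matching $n$ agents to $k$ types of goods, they prove bounds of $\Omega(k)$ and $O(k\log n)$ bits. Kostina and Hassibi [3] study the trade-off between bit rate and quadratic cost in linear control. There the disturbance is given, whereas here each job also acts on private information and so shapes the disturbance. Broadcast control of flexible loads is studied in [4, 5]. We know of no earlier matching bounds on the bit rate for the model of [1].

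Several of our ideas come from elsewhere. Deferrable loads are used as a battery in [5, 6], and rounding windows to dyadic grids is a standard scheduling device (see, e.g., [7]). Lemma 1 is a discrete version, without the sharp constant, of the Markovian pursuit of Lifshits and Setterqvist [8]. Small-ball probabilities are used for coding lower bounds in [9]. Lemma 3 adapts Esseen's Fourier proof of the Kolmogorov–Rogozin inequality [10]; see [11] for related bounds in high dimension. We use mutual information to control a data-dependent choice, as in [12]. The integral above has the form of reverse water-filling for Gaussian sources [13].

## 2. Model description

*Arrival profiles.* The jobs $z_k=(a_k,\sigma_k,\tau_k)$ form a Poisson process with intensity $\mu(dz)=\Lambda\,da\,F(d\sigma,d\tau)$, where $a\ge0$ is the arrival time. We assume that $0<\sigma\le\tau\le\bar\tau<\infty$ and $\mathbb P(\ell>0)>0$, where $\ell=\tau-\sigma$. Without the last condition there is only one schedule. The distribution $F$ need not have a density.

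*Service profiles.* A measurable function $r$ is a *feasible profile* for $z$ if
$$0\le r(t)\le\mathbf 1\{a\le t<a+\tau\},\qquad\int r(t)\,dt=\sigma.$$
Almost surely, every job must receive a feasible profile $r_k$. The service capacity is $P(t)=\sum_kr_k(t)$, and its long-run mean is $m=\Lambda\mathbb E[\sigma]$.

*Broadcast policies.* The designer chooses deterministic epochs $t_0<t_1<\cdots$ tending to infinity. At each epoch a coordinator sends one symbol from a countable alphabet, possibly a blank. The *transcript* $M_t$ lists the symbols sent during $[0,t]$, and the service rates have the form
$$r_k(t)=u(t,z_k,M_t)$$
for a measurable function $u$. The policy is *online* if $M_t$ is a function of the jobs with $a_k\le t$ and of an independent random seed. The distributed policies of [1] are broadcast policies that send only blanks.

*Design objectives.* The variance and the bit rate of a policy are
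$$\mathrm{Var}(P)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E(P(t)-m)^2\,dt,\qquad R=\limsup_{T\to\infty}\frac{H(M_T)}{T\ln2}.$$
Entropy $H$ and mutual information $I$ are in nats. For the policies of [1], $\mathrm{Var}(P)$ is the stationary variance. The rate $R$ counts any information carried by the timing of messages. The coordinator's observation of the jobs is free.

We write $\log$ for $\log_2$ and $\log^+$ for its positive part. Unless they are called universal, constants $c,C>0$ depend only on $F$, and they may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

## 3. Maximizing predictability under a broadcast budget

We pose the problem in Section 3.1. We then treat small bit rates (Section 3.2), general bit rates (Section 3.3), and laxities bounded away from zero (Section 3.4).

### 3.1. Problem formulation

Let $R^*(\Lambda,V)$ be the infimum of $R$ over online broadcast policies with $\mathrm{Var}(P)\le V$.

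A job must receive at least $(h\wedge\tau-\ell)_+$ units of service within time $h$ of its arrival. By Cauchy–Schwarz, the integral of $r^2$ over that period is at least
$$\varphi_h=\frac{(h\wedge\tau-\ell)_+^2}{h\wedge\tau}.$$
This quantity is nondecreasing in $h$, is at most $h$, and equals $\sigma^2/\tau$ for $h\ge\tau$. Define
$$\psi(h)=\mathbb E[\varphi_h],\qquad J(x)=\int_0^\infty\log^+\big(x\psi(1/\omega)\big)\,d\omega.$$
Then $V_{\rm ES}=\Lambda\psi(\infty)$. The integrand is constant for $\omega\le1/\bar\tau$ and vanishes for $\omega\ge x$, so
$$\bar\tau^{-1}\log^+(x\psi(\infty))\le J(x)\le x\log^+(x\psi(\infty)).\tag{1}$$

We use Campbell's formula [14]. If $f$ is bounded and vanishes outside a set of finite $\mu$-measure, then
$$\mathbb E\exp\Big(s\sum_kf(z_k)\Big)=\exp\int(e^{sf}-1)\,d\mu,\qquad s\in\mathbb C.\tag{2}$$
Thus the $j$th cumulant of the sum is $\int f^j\,d\mu$. If $|f|\le1$, the centered sum $Z$ satisfies Bernstein's inequality
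$$\mathbb P(|Z|\ge x)\le2\exp\left(-\frac{x^2}{2\int f^2d\mu+2x/3}\right).\tag{3}$$

Our lower bounds on the bit rate start by fixing the transcript. Given $T$, put $M=M_{T+\bar\tau}$. Each value $w$ of $M$ prescribes a profile $r^w_z$ on the window of every possible job $z$ with $a\le T$. Where this profile is infeasible, replace it by the Exact Scheduling profile. Almost surely, this does not change the actual schedule. Hence $P=P^M$ on $[0,T]$, where
$$P^w=\sum_{a_k\le T}r^w_{z_k}.$$
For a fixed $w$, expectations are taken under the unconditioned Poisson law, so (2) applies to $P^w$.

Let $\mathcal N$ be the set of jobs arriving in a given interval. Let $G_w$ be functions of $\mathcal N$ such that $G_M$ is integrable. The Donsker–Varadhan inequality [15, Chapter 4], applied to the law of $\mathcal N$ given $M=w$ and averaged over $w$, gives
$$\mathbb E[G_M]\le I(M;\mathcal N)+\sum_w\mathbb P(M=w)\ln\mathbb E[e^{G_w}].\tag{4}$$
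Here $I(M;\mathcal N)\le H(M)$.

### 3.2. Small broadcast rates

**Theorem 1.** *There is a universal constant $C$ such that every broadcast policy, online or not, satisfies*
$$\mathrm{Var}(P)\ge V_{\rm ES}-C\left(K\bar\tau R+\sqrt{K\bar\tau R}+e^{-K}\right)\qquad\text{for all }K\ge1+8\Lambda\bar\tau.$$
*In particular, Exact Scheduling minimizes $\mathrm{Var}(P)$ among all broadcast policies with $R=0$.*

So a common clock, together with $o(T)$ bits of advice about past and future arrivals, is worth nothing. For large $\Lambda$, removing a fixed fraction of the variance requires a bit rate bounded away from zero.

*Proof.* All constants in this proof are universal. Fix $t\in[\bar\tau,T]$. Let $\mathcal N_t$ be the set of jobs arriving in $(t-\bar\tau,t]$, let $\nu$ be their number, and put $I_t=I(M;\mathcal N_t)$. The variable $\nu$ is Poisson with mean $n=\Lambda\bar\tau\le K/8$.

For a fixed $w$, let $f(z)=r_z^w(t)$, and let $f_0(z)$ be the Exact Scheduling rate at time $t$. Let $X$ and $Z$ be the centered Poisson sums of $f$ and $f_0$. Put $b=\int f\,d\mu-m$ and $\epsilon=\int(f-f_0)^2d\mu$. Then $\mathbb EZ^2=V_{\rm ES}$, $|b|\le n$, and $|X|,|Z|\le\max(\nu,n)$. Moreover,
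$$(P^w(t)-m)^2=Z^2+(2bX+b^2)+(X^2-Z^2).$$

*The second term.* By (2) and the inequality $e^x-1-x\le x^2$ for $|x|\le1$,
$$\ln\mathbb Ee^{-2bX/K}\le4b^2n/K^2\le b^2/K.$$
By (4), the second term, evaluated at $w=M$, has mean at least $-KI_t$.

*The third term.* Put $Q_w=(X^2-Z^2)\mathbf 1\{\nu\le K\}$. Both for a fixed $w$ and for $w=M$, this truncation changes the mean by at most
$$\mathbb E[\nu^2\mathbf 1\{\nu>K\}]\le C\,\mathbb Ee^{2\nu-1.9K}\le Ce^{-K}.$$
For a fixed $w$, the cumulant formula gives $\mathbb E(X-Z)^4\le3\epsilon^2+\epsilon$ and $\mathbb E(X+Z)^8\le CK^4$. By (3), $\mathbb P(|Z|\ge x)\le2e^{-x^2/K}$ for $0\le x\le K$. Hence $\mathbb E[e^{Z^2/(2K)}\mathbf 1\{\nu\le K\}]\le3$.

Let $\theta=\eta/K$ with $0<\eta\le1/8$. Since $-Q_w\le Z^2$, Taylor's formula and Hölder's inequality with exponents $2,4,4$ yield
$$\ln\mathbb Ee^{-\theta Q_w}\le-\theta\,\mathbb EQ_w+\frac{\theta^2}{2}\mathbb E\big[Q_w^2e^{\theta Z^2}\big]\le-\theta\,\mathbb EQ_w+C_1\theta^2K(\epsilon+1).$$
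Now take $\eta\le\eta_0:=\min(1/8,1/C_1)$ and apply (4). For a fixed $w$ we have $\mathbb E[X^2-Z^2]-\epsilon=2\int f_0(f-f_0)\,d\mu$. Combining the three terms gives
$$\mathbb E(P(t)-m)^2\ge V_{\rm ES}+2\,\mathbb E\int f_0(f-f_0)\,d\mu-C_1\eta-Ce^{-K}-\frac{2KI_t}\eta,\tag{5}$$
where $f$ is evaluated at $w=M$.

*Averaging over time.* For $s\in[0,\bar\tau)$, the sets $\mathcal N_{s+j\bar\tau}$, $j\ge1$, are independent. Therefore $\sum_jI_{s+j\bar\tau}\le H(M)$. Sum (5) over the times $s+j\bar\tau\le T$ and integrate over $s$.

For a job whose window lies in $[\bar\tau,T]$, the time integral of $f_0(f-f_0)$ is $(\sigma/\tau)(\sigma-\sigma)=0$. The contribution of the other jobs is bounded independently of $T$. Dividing by $T$ and letting $T\to\infty$, we obtain
$$\mathrm{Var}(P)\ge V_{\rm ES}-C_1\eta-Ce^{-K}-2K\bar\tau R/\eta.$$
If $R>0$, take $\eta=\min(\eta_0,\sqrt{K\bar\tau R})$. If $R=0$, let $\eta\to0$, and then let $K\to\infty$ for the last assertion. ∎

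### 3.3. General broadcast rates

We first describe the policy. It stores fluctuations of the arriving work in a bounded buffer, and the next lemma keeps the buffer within its limits. The proof is in Appendix A.

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be independent, with $\mathbb E\xi_k=0$ and $\mathbb E\xi_k^4\le s^4$, and let $L>0$. There are variables $v_k\in[-L,L]$, with $v_0=0$ and $v_k$ a function of $\xi_1,\dots,\xi_k$, such that the corrections $U_k=v_{k-1}+\xi_k-v_k$ satisfy*
$$\frac1n\sum_{k=1}^n\mathbb EU_k^2\le\frac{Cs^4}{L^2}\qquad\text{for all }n,$$
*with a universal constant $C$.*

Fix $\Delta>0$, depending only on $F$, with $\mathbb P(\ell\ge2\Delta)>0$. Call $[k\Delta,(k+1)\Delta)$ *slot $k$*, and put $\mathcal G=\{\Delta2^{-j}:j\ge0\}$. *Regulated Exact Scheduling* has a clock period $h\in\mathcal G$ and a resolution $q\ge1$. It consists of three rules.

**Rounding.** A job with $\ell>0$ takes the largest $g\in\mathcal G$ with $2g\le\ell$. It shrinks its window to $[a',d')$, where $a'=g\lceil a/g\rceil$ and $d'=g\lfloor(a+\tau)/g\rfloor$. A job with $\ell=0$ takes $g=0$ and keeps its window. The job's *baseline* is the constant rate $\rho=\sigma/\tau'$ on the new window, whose length is $\tau'$.

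If $g>0$, then $\tau'>\tau-2g\ge\sigma$. Hence $\tau'\ge g$ and $\tau\le3\tau'$. Thus $\rho\le\min(1,3\sigma/\tau)$ for every job. Let $B(t)$ be the sum of the baselines.

**Regulation.** Fix $\alpha\in(0,1/2)$. *Cohort $k$* consists of the jobs with $g=\Delta$, $a'=k\Delta$, $\tau'\ge2\Delta$ and $\alpha\le\rho\le1-\alpha$. For $k\ge1$, its size $N_k$ is Poisson with mean $p\Lambda$, where $p$ does not depend on $k$ or $\Lambda$. Every job with $\ell\ge2\Delta$ and $a'-a<\sigma$ has $\tau'\ge2\Delta$ and $0<\rho<1$. We can therefore choose $\alpha$, depending only on $F$, so that $p>0$.

The coordinator maintains a signal $y(t)\in[-\alpha,\alpha]$. A bar with subscript $k$ denotes an average over slot $k$. Each job of cohort $k$ adds $y(t)$ to its baseline in slot $k$ and subtracts $\bar y_k$ in slot $k+1$. All other service follows the baseline. Every profile is feasible, whatever the signal. In slot $k$,
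$$P(t)=B(t)+N_ky(t)-N_{k-1}\bar y_{k-1}.\tag{6}$$

**Signal.** Let $X_k$ be the baseline work remaining at time $k\Delta$ for the jobs that have arrived by then. Its mean $\bar x$ is the same for all $k\Delta\ge\bar\tau$. Let $\xi_k$ be the demand arriving in $((k-1)\Delta,k\Delta]$, minus $m\Delta$. Obtain $v_k$ from Lemma 1 with $s^4=\mathbb E\xi_1^4$ and $L=\alpha p\Lambda\Delta/4$. For $t$ in slot $k$, put
$$Y(t)=m-B(t)+\frac{X_k-\bar x-v_k}{\Delta}.$$
At each epoch $t_i=ih$ of slot $k$, the coordinator clips $Y(t_i)/\max(N_k,p\Lambda/2)$ to $[-\alpha,\alpha]$ and calls the result $y_i^*$. It rounds $y_i^*$ toward zero to a multiple $y_i$ of $q/\Lambda$, and sets $y(t)=y_i$ on $[t_i,t_{i+1})$. It broadcasts the integer $j_i=\Lambda(y_i-y_{i-1})/q$, where $y_{-1}=0$.

This policy is online and deterministic. With suitable $h$ and $q$, it gives the upper bound in (7) below whenever $V<V_{\rm ES}$.

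**Theorem 2.** *There are constants $V_0$ and $C$, depending only on $F$, such that for all $\Lambda>0$ and $V\ge V_0$,*
$$2^{-9}J(2^{-9}\Lambda/V)\le R^*(\Lambda,V)\le C\,J(C\Lambda/V).\tag{7}$$
*The lower bound holds for all $V\ge1$, and also for policies that are not online. If in addition $\tau\ge\tau_{\min}>0$ almost surely, then*
$$R^*(\Lambda,V)\asymp J(\Lambda/V)\qquad\text{for }V_0\le V\le V_{\rm ES}-V_0.\tag{8}$$

A constant floor on $V$ is unavoidable for $\Lambda\ge1$. Under any schedule, the unfinished work has $L^2$ norm $O(\Lambda)$. The demand arriving in an interval of length $A\Lambda$ has standard deviation $\Lambda\sqrt{A\,\mathbb E\sigma^2}$. For a large constant $A$, the integral of $P-m$ over this interval thus has $L^2$ norm at least $\Lambda$. Cauchy–Schwarz gives $\mathrm{Var}(P)\ge A^{-2}$. Theorem 2 therefore reaches within a constant factor of the centralized optimum.

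The price of getting there is set by the jobs of small laxity.

**Corollary 1.** *Suppose that $\tau\ge\tau_{\min}>0$ almost surely and $V_0\le V\le V_{\rm ES}/2$.*

*(i) If $\ell\ge\ell_0>0$ almost surely, then $R^*(\Lambda,V)\asymp\log(V_{\rm ES}/V)$.*

*(ii) If $\mathbb P(\ell\le h)\asymp h^\beta$ as $h\downarrow0$, with $\beta\ge0$, then $R^*(\Lambda,V)\asymp(\Lambda/V)^{1/(1+\beta)}$.*

For example, the demands and sojourn times of "distribution II" in the experiments of [1] have $\beta=1$. Bounded variance then costs $\Theta(\sqrt\Lambda)$ bits per unit time. A positive minimum laxity reduces this cost to $\Theta(\log\Lambda)$.

We prove (7) from three lemmas. Statement (8) and Corollary 1 are deduced in Appendix C. The first lemma bounds the performance of the policy and is proved in Appendix B.

**Lemma 2.** *Put $\Gamma(h)=18\Lambda\,\mathbb E[(\sigma/\tau)^2(2h\wedge\tau)\mathbf 1\{\ell<2h\}]$. Then $\Gamma(h)\le36\Lambda\psi(4h)$. For $\Lambda\ge1$ and $0<\varepsilon\le1$, Regulated Exact Scheduling satisfies*
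$$\mathrm{Var}(P)\le12\Gamma(h)+C_2q^2,$$
$$R\le\frac{1+\varepsilon}{2\Delta}\log\Big(1+\frac\Lambda{q^2}\Big)+\frac{C_\varepsilon}h+\sum_{g\in\mathcal G,\ h\le g<\Delta}\frac1g\log^+\frac{\Gamma(2g)}{q^2}.$$
*Here $C_2$ depends only on $F$, and $C_\varepsilon$ only on $F$ and $\varepsilon$.*

The second lemma says that many bits are needed unless the profiles lie near a subspace of low dimension. Norms and distances are those of $L^2[0,T]$, and integrals against $\mu$ are over $a\le T$.

**Lemma 3.** *Let $\theta>0$ and $D_1,\dots,D_n>0$. Suppose that*
$$\int\min\{1,\theta\,\mathrm{dist}(r_z^w,W)^2\}\,\mu(dz)\ge D_i$$
*for every transcript $w$, every $i\le n$, and every subspace $W$ with $\dim W<i$. Then*
$$H(M)\ge\frac12\sum_{i=1}^n\ln\frac{D_i}{4n}-\theta\,\mathbb E\|P-m\|^2.$$

*Proof.* By (4), it suffices to show that for each fixed $w$,
$$\mathbb Ee^{-\theta\|P^w-m\|^2}\le\prod_{i=1}^n(4n/D_i)^{1/2}.\tag{9}$$
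Write $r_z=r_z^w$. Let $G(x)=\sqrt{2\theta}\sum_jg_j\langle x,e_j\rangle$, where $(e_j)$ is an orthonormal basis and the $g_j$ are independent standard normal variables, independent of the jobs. Then $\mathbb E_Ge^{\mathrm iG(x)}=e^{-\theta\|x\|^2}$. By Fubini's theorem and (2), the left side of (9) is at most $\mathbb E_Ge^{-n\Psi}$, where
$$\Psi=\frac1n\int(1-\cos G(r_z))\,\mu(dz).$$

We replace the $n$ factors $e^{-\Psi}$ one at a time. Suppose that vectors $x_1,\dots,x_{i-1}$ have been chosen, and let $W$ be their span. Put
$$\gamma(z)=\min\{1,\theta\,\mathrm{dist}(r_z,W)^2\},\qquad D=\int\gamma\,d\mu\ge D_i,\qquad\lambda(z)=\frac D{n\gamma(z)}.$$
Jensen's inequality for the probability measure $\gamma\mu/D$ gives
$$e^{-\Psi}\le\int_{\gamma>0}e^{-\lambda(z)(1-\cos G(r_z))}\,\frac{\gamma(z)\,\mu(dz)}D.$$
Multiply by the other $n-1$ factors and take $\mathbb E_G$. There is then a point $z$ with $\gamma(z)>0$ such that replacing this factor by $e^{-\lambda(z)(1-\cos G(r_z))}$ does not decrease the expectation. Set $x_i=r_z$, $\lambda_i=\lambda(z)$ and $\gamma_i=\gamma(z)$. Note that $\lambda_i\gamma_i\ge D_i/n$.

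After $n$ steps, the left side of (9) is bounded by
$$\mathbb E_G\prod_ie^{-\lambda_i(1-\cos G(x_i))}=\mathbb E\exp\Big(-\theta\Big\|\sum_iK_ix_i\Big\|^2\Big).$$
Here the $K_i$ are independent, and $K_i$ is the difference of two independent Poisson variables of mean $\lambda_i/2$. Fourier inversion and the bound $1-\cos s\ge2s^2/\pi^2$ on $[-\pi,\pi]$ give $\max_k\mathbb P(K_i=k)\le\sqrt{\pi/(8\lambda_i)}$.

Let $d_i>0$ be the distance from $x_i$ to the span of its predecessors. By Gram–Schmidt,
$$\Big\|\sum_iK_ix_i\Big\|^2=\sum_i(d_iK_i+L_i)^2,$$
where $L_i$ depends only on $K_{i+1},\dots,K_n$. For every real $L$,
$$\mathbb Ee^{-\theta(d_iK_i+L)^2}\le\sqrt{\frac\pi{8\lambda_i}}\left(1+\frac{\sqrt\pi}{d_i\sqrt\theta}\right)\le\frac2{\sqrt{\lambda_i\gamma_i}}\le\left(\frac{4n}{D_i}\right)^{1/2}.$$
Integrating out $K_1,K_2,\dots,K_n$ in that order proves (9). ∎

The third lemma shows that feasibility keeps the profiles away from every such subspace.

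**Lemma 4.** *Let $T\ge8\bar\tau$, let $h,\theta>0$, and let $\dim W\le T/(256h)$. Every measurable choice of feasible profiles $r_z$ satisfies*
$$\int\min\{1,\theta\,\mathrm{dist}(r_z,W)^2\}\,\mu(dz)\ge\frac{\Lambda T}8\,\psi(h)\min\{\theta,1/h\}.$$

*Proof.* Fix $(\sigma,\tau)$. We show that, for a set of arrival times of measure at least $T/4$, every feasible profile $r$ has $\mathrm{dist}(r,W)^2\ge\varphi_h/2$. The lemma then follows because $\varphi_h\le h$. Let $(e_j)$ be an orthonormal basis of $W$, extended by zero outside $[0,T]$. Let $\Pi$ be the projection onto $W$.

*Case $\tau\le16h$.* Put $\kappa(a)=\sum_j\int_a^{a+\tau}e_j^2$. Then $\int\kappa(a)\,da=\tau\dim W\le T/16$. So $\kappa(a)\le1/2$ on a subset of $[0,T-\tau]$ of measure at least $3T/4$. For such $a$, Cauchy–Schwarz gives $\|\Pi r\|^2\le\kappa(a)\|r\|^2\le\|r\|^2/2$. Therefore
$$\mathrm{dist}(r,W)^2\ge\|r\|^2/2\ge\sigma^2/(2\tau)\ge\varphi_h/2.$$

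*Case $\tau>16h$.* We may assume that $\ell\le h$, since otherwise $\varphi_h=0$. Put $s=16h$ and $\chi_a=\mathbf 1_{[a,a+\tau)}$, and let
$$f_a=\chi_a-\chi_{a+s}=\mathbf 1_{[a,a+s)}-\mathbf 1_{[a+\tau,a+\tau+s)}.$$
Young's convolution inequality, applied to each $e_j$, gives
$$\int\|\Pi f_a\|^2\,da\le(2s)^2\dim W\le sT/4.$$
For $a\in[0,T-2\bar\tau]$ we have $\|f_a\|^2=2s$. So $\mathrm{dist}(f_a,W)^2\ge s$ on a subset of this interval of measure at least $T/2$. For each such $a$, one of $\chi_a$ and $\chi_{a+s}$ is at distance at least $\sqrt s/2=2\sqrt h$ from $W$.

Hence $\mathrm{dist}(\chi_a,W)\ge2\sqrt h$ for a set of arrival times of measure at least $T/4$. Every feasible $r$ has $\|\chi_a-r\|^2\le\int(\chi_a-r)=\ell\le h$. On that set, $\mathrm{dist}(r,W)^2\ge h\ge\varphi_h$. ∎

*Proof of (7).* For the lower bound, consider a policy with $\mathrm{Var}(P)\le V$, where $V\ge1$. Take any $\Omega>0$ with $2^{-9}\Lambda\psi(1/\Omega)>V$. If there is none, the lower bound is zero. Put
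$$n=\lfloor\Omega T/256\rfloor,\qquad\omega_i=256i/T,\qquad\theta=\Omega/(512V).$$
For $i\le n$ we have $\min\{\theta,\omega_i\}\ge\omega_i/(512V)$. By Lemma 4 with $h=1/\omega_i$, the hypothesis of Lemma 3 holds with
$$\frac{D_i}{4n}=\frac{\Lambda\psi(1/\omega_i)}{64V}\cdot\frac{\omega_i}\Omega.$$
Divide the conclusion of Lemma 3 by $T$ and let $T\to\infty$. The Riemann sums converge, since $\ln\psi(1/\omega)$ and $\ln\omega$ are monotone and integrable on $(0,\Omega]$. Using $\int_0^\Omega\ln(\omega/\Omega)\,d\omega=-\Omega$, we get
$$R\ln2\ge\frac1{512}\int_0^\Omega\ln\frac{\Lambda\psi(1/\omega)}{64e^2V}\,d\omega.$$
Since $64e^2<2^9$, taking the supremum over $\Omega$ proves the lower bound.

For the upper bound, take $V_0\ge\max(1,2C_2,\psi(\infty))$. If $V\ge V_{\rm ES}$, Exact Scheduling gives $R^*=0$. Otherwise $\Lambda>1$. Put $x=\Lambda/V$ and $q^2=V/(2C_2)$. Let $h$ be the largest element of $\mathcal G$ with $864x\psi(4h)\le1$; it exists because $\psi(4h)\le4h$. Lemma 2 gives $\mathrm{Var}(P)\le V$.

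Put $A=\max(1728,72C_2)$, so that $\Gamma(2g)/q^2\le Ax\psi(8g)$. If $h<\Delta$, the maximality of $h$ gives $\log(Ax\psi(8h))\ge1$. Lemma 2 with $\varepsilon=1$ therefore yields
$$R\le C\big(1+\log(1+x)\big)+C\sum_{g\in\mathcal G}\frac1g\log^+\big(Ax\psi(8g)\big).$$
Comparing term $g$ with the integral over $\omega\in[1/(16g),1/(8g)]$ bounds the sum by $16J(Ax)$. The first term is at most $CJ(Ax)$ by (1), since $x\psi(\infty)>1$. ∎

### 3.4. Laxity bounded away from zero

Suppose that $\ell_0=\operatorname{ess\,inf}\ell$ is positive, and choose $\Delta=h=\ell_0/2$. All jobs then round to the same grid, and the coordinator sends one number per slot. Under a support condition, this policy has the optimal leading constant.

**Theorem 3.** *Suppose that $\ell_0>0$. There is a constant $V_0$, depending only on $F$, such that for every $\varepsilon\in(0,1)$, all $\Lambda>0$ and all $V\ge V_0$,*
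$$R^*(\Lambda,V)\le\frac{1+\varepsilon}{\ell_0}\log^+\frac\Lambda V+C_\varepsilon.$$
*Suppose also that the support of $F$ contains a segment $\{(\sigma,\sigma+\ell_0):\sigma_1\le\sigma\le\sigma_2\}$ with $\sigma_1>0$ and $\sigma_2-\sigma_1>\ell_0$. Then every broadcast policy, online or not, with $\mathrm{Var}(P)\le V$ and $V\ge1$ satisfies*
$$R\ge\frac{1-\varepsilon}{\ell_0}\log\frac\Lambda V-C_\varepsilon.$$
*The constants $C_\varepsilon$ depend only on $F$ and $\varepsilon$. Under both assumptions, as $\Lambda/V\to\infty$ with $V\ge V_0$,*
$$R^*(\Lambda,V)=(1+o(1))\,\frac{\log(\Lambda/V)}{\ell_0}.$$

To leading order, each halving of the variance costs one more bit per $\ell_0$ time units. The support condition holds, for example, when demand and laxity are independent and the support of the demand contains an interval longer than $\ell_0$. The proof is in Appendix D.

## 4. Performance degradation due to delayed information

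We now limit the freshness of the shared information and leave its quantity unrestricted. A policy has *delay* $h>0$ if $r_k(t)$ is a measurable function of $t$, of $z_k$, and of the jobs that arrived by time $t-h$.

**Theorem 4.** *Every policy with delay $h$ has $\mathrm{Var}(P)\ge\Lambda\psi(h)$. If $\mathbb P(\ell>h)>0$, then for every $\Lambda$ some policy with delay $h$ has $\mathrm{Var}(P)\le\Lambda\psi(h)+C_h$, where $C_h$ depends only on $F$ and $h$.*

For $h\ge\bar\tau$ the lower bound equals $V_{\rm ES}$, so Exact Scheduling is again optimal.

*Proof.* Condition on the jobs that arrived by time $t-h$. Then $P(t)$ is a constant plus a Poisson sum over the later jobs. By (2), its conditional variance is the conditional mean of $\sum_{t-h<a_k\le t}r_k(t)^2$. Hence
$$\int_0^T\mathbb E(P(t)-m)^2\,dt\ge\mathbb E\sum_{a_k\le T-h}\int_{a_k}^{a_k+h}r_k(t)^2\,dt\ge\Lambda(T-h)\psi(h).$$

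For the upper bound, give each job $(h\wedge\tau-\ell)_+$ units of service at a constant rate during its first $h\wedge\tau$ time units. For $t\ge h$, this load has constant mean and variance $\Lambda\psi(h)$.

A job with $\tau>h$ leaves a residual job with arrival time $a+h$, demand $\sigma\wedge(\tau-h)$ and sojourn time $\tau-h$. Its laxity is $(\ell-h)_+$. After a time shift, the residual jobs satisfy the assumptions of Section 2. By the proof of (7), a deterministic online policy serves them with variance at most a constant $C_h$. Their load at time $t$ depends only on jobs that arrived by $t-h$. The two loads at time $t$ are therefore independent, and their variances add. ∎

## 5. Conclusion

The optimality of Exact Scheduling is the zero-rate case of a trade-off between communication and variance. For stationary Poisson arrivals with bounded sojourn times and strict requirements, the function $\psi$ determines this trade-off up to constants, down to a bounded variance.

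Two directions remain open. The first is the exact leading constant outside the setting of Theorem 3, in particular for power-law laxities. The second is the extension to soft requirements and to unknown or time-varying arrival statistics, since our policy uses $\Lambda$ and $F$.

## Appendix A. Proof of Lemma 1

By scaling we may take $s=1$, so that $\mathbb E\xi_k^2\le1$. Put $b=100$. If $L\le4b$, take $v_k=0$ for all $k$. Otherwise, define
$$\Phi(v)=-b^2\ln(1-v^2/L^2),\qquad|v|<L.$$
Given the state $v$ and the next increment $\xi$, we choose the next state $v'\in(-L,L)$ so that
$$E:=\mathbb E\big[(v+\xi-v')^2+\Phi(v')-\Phi(v)\big]\le172b^2/L^2.$$
Summing over the steps then proves the lemma, because $\Phi\ge0$ and $\Phi(0)=0$. By reflection, assume that $v\ge0$, and put $d=L-v$.

*Case $d\le b/2$.* Take $v'=v-d$. The squared correction has mean at most $1+b^2/4$. Since $d\le L/8$,
$$\Phi(v)-\Phi(v')=b^2\ln\frac{4(L-d)}{2L-d}\ge b^2\ln\frac74\ge\frac{b^2}2.$$
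Thus $E\le0$.

*Case $d>b/2$.* Put $\zeta=\xi\mathbf 1\{|\xi|\le d/4\}$ and $\gamma=(b/d)\mathbf 1\{d\le L/2\}$, and take $v'=v+\zeta-\gamma$. Since $\gamma\le2\le d/4$, we have $|v'-v|\le d/2$. Between $v$ and $v'$ we have $\Phi''\le8b^2/d^2$. Moreover,
$$0\le\Phi'(v)\le\frac{b^2}d,\qquad|\mathbb E\zeta|\le\frac4d,\qquad\mathbb E(\xi-\zeta)^2\le\frac{16}{d^2},\qquad\mathbb E(\zeta-\gamma)^2\le9.$$
Taylor's formula gives
$$E\le\frac{32}{d^2}+2\gamma^2+\frac{4b^2}{d^2}-\gamma\Phi'(v)+\frac{36b^2}{d^2}\le\frac{43b^2}{d^2}-\gamma\Phi'(v).$$
If $d\le L/2$, then $\Phi'(v)\ge2b^2/(3d)$. So $\gamma\Phi'(v)\ge66b^2/d^2$, and $E\le0$. If $d>L/2$, then $E\le172b^2/L^2$. ∎

## Appendix B. Proof of Lemma 2

Suppose that $\ell<2h$. If $\tau\le4h$, then $\varphi_{4h}=\sigma^2/\tau$. Otherwise $\varphi_{4h}\ge h$. In both cases $(\sigma/\tau)^2(2h\wedge\tau)\le2\varphi_{4h}$. This proves $\Gamma(h)\le36\Lambda\psi(4h)$.

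A bounded initial period affects neither the variance nor the rate, so we consider only times after $\bar\tau+2\Delta$.

*The baseline.* Fix $(\sigma,\tau)$ with $g>0$, and integrate the baseline at time $t$ over all arrival times. The result is $g$-periodic in $t$ and constant on each cell $[ig,(i+1)g)$, so it is constant. By Fubini's theorem it equals $\sigma$. The same holds directly when $g=0$. Hence $\mathbb EB(t)=m$.

Let $h'\in\mathcal G$, and let $s<t$ lie in one cell $[ih',(i+1)h')$. A job with $\ell\ge2h'$ has $g\ge h'$, so its baseline is the same at $s$ and $t$. Any other job has $g<h'$. Its baseline can differ at $s$ and $t$ only if $a'$ or $d'$ lies in $(s,t]$, and only if its window contains $s$ or $t$. These conditions confine $a$ to a set of measure at most $\min(4h',2\tau)$. By (2) and $\rho\le3\sigma/\tau$,
$$\mathbb E(B(t)-B(s))^2\le\Gamma(h').\tag{10}$$

*Moments.* Each of $B(t)-m$, $X_k-\bar x$, $\xi_k$ and $N_k-p\Lambda$ is a centered Poisson sum of a bounded function supported on a set of $\mu$-measure $O(\Lambda)$. So each has fourth moment $O(\Lambda^2)$. It follows that $\mathbb EY(t)^4=O(\Lambda^4)$. By Lemma 1, the averages of $\mathbb EU_k^2$ are bounded by a constant.

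*The variance.* Conservation of work gives $X_k-X_{k-1}=\xi_k+\Delta(m-\bar B_{k-1})$. Hence
$$\bar Y_{k-1}=\frac{X_k-\bar x-v_{k-1}-\xi_k}\Delta=\frac{X_k-\bar x-v_k-U_k}\Delta.$$
In slot $k$, this says that $B(t)+Y(t)-\bar Y_{k-1}=m+U_k/\Delta$. Define the error $e(t)=N_ky(t)-Y(t)$ in slot $k$. By (6),
$$P(t)-m=U_k/\Delta+e(t)-\bar e_{k-1}.\tag{11}$$

Let $t\in[t_i,t_{i+1})$ lie in slot $k$. Consider the event
$$N_k\ge\frac{p\Lambda}2,\qquad\Big|m-B(t_i)+\frac{X_k-\bar x}\Delta\Big|\le\frac{\alpha p\Lambda}4.$$
By (3), its complement has probability at most $Ce^{-c\Lambda}$. On the event, $|Y(t_i)|\le\alpha p\Lambda/2$. No clipping occurs, so $N_ky_i^*=Y(t_i)$ and
$$|e(t)|\le|B(t)-B(t_i)|+N_kq/\Lambda.$$
Off the event, use $|e(t)|\le N_k+|Y(t)|$. By Cauchy–Schwarz, the contribution to $\mathbb Ee(t)^2$ is at most $C\Lambda^2e^{-c\Lambda/2}\le C$.

With (10), we obtain $\mathbb Ee(t)^2\le2\Gamma(h)+Cq^2$. By Jensen's inequality, the same bound holds for $\mathbb E\bar e_{k-1}^2$. Now (11) gives $\mathrm{Var}(P)\le12\Gamma(h)+C_2q^2$.

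*The rate.* The series $\sum_{j\in\mathbb Z}(1+j^2)^{-(1+\varepsilon)/2}$ converges. By Kraft's inequality, the integers have a prefix code with lengths at most
$$\tfrac{1+\varepsilon}2\log(1+j^2)+C_\varepsilon.$$
The entropy of the transcript, in bits, is at most its expected code length. We bound this length using $|j_i|\le2+\Lambda|y_i^*-y_{i-1}^*|/q$ and the fact that clipping is 1-Lipschitz.

Suppose that $t_i$ is not a multiple of $\Delta$. Then it is an odd multiple of a unique $g\in\mathcal G$ with $h\le g<\Delta$. For each such $g$, there are $1/(2g)$ of these epochs per unit time. The times $t_{i-1}$ and $t_i$ lie in one cell of length $2g$, and so in one slot. Thus $\Lambda|y_i^*-y_{i-1}^*|\le(2/p)|B(t_i)-B(t_{i-1})|$, and (10) gives
$$\mathbb Ej_i^2\le C\big(1+\Gamma(2g)/q^2\big).$$

Suppose instead that $t_i=k\Delta$. Then
$$\Lambda|y_i^*-y_{i-1}^*|\le\frac2p|Y(t_i)-Y(t_{i-1})|+\frac4{p^2\Lambda}|Y(t_{i-1})|\,|N_k-N_{k-1}|.$$
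Since $v_k-v_{k-1}=\xi_k-U_k$, the first term has second moment at most $C(\Lambda+\mathbb EU_k^2)$. By Cauchy–Schwarz and the fourth moments above, the second term has second moment at most $C\Lambda$. So the long-run average of $\mathbb Ej_i^2$ over these epochs is at most $C(1+\Lambda/q^2)$.

Apply Jensen's inequality to the code lengths within each class of epochs, and sum over the classes. The additive constants contribute at most $C_\varepsilon/h$ per unit time. This gives the stated bound on $R$. ∎

## Appendix C. Proofs of (8) and Corollary 1

*Proof of (8).* Put $\gamma=\tau_{\min}/\bar\tau$, and let $A\ge1$. For $h\le\bar\tau$ we have $h\wedge\tau\ge\gamma h$. Writing $\varphi_h=(h\wedge\tau)\big(1-\ell/(h\wedge\tau)\big)_+^2$, we get $A\psi(\gamma h/A)\le\psi(h)$. Split the integral $J(Ax)$ at $\omega=A/\tau_{\min}$, and substitute $\omega'=\gamma\omega/A$ in the upper part. This gives
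$$J(Ax)\le\frac A\gamma\Big(J(x)+\frac{\log A}{\bar\tau}\Big).\tag{12}$$

Let $x=\Lambda/V$ and $s=V_{\rm ES}/V$. If $s\ge2$, then $J(x)\ge1/\bar\tau$ by (1), so (7) and (12) give $R^*\le CJ(x)$. If $s\ge2^{10}$, then $J(2^{-9}x)\ge1/\bar\tau$, so (7) and (12) give $R^*\ge cJ(x)$.

For $1<s\le2^{10}$, put $\delta=1-1/s$. By (1), $J(x)\asymp\delta$. Since $\Lambda\ge1$, Theorem 1 with $K=1+8\Lambda\bar\tau$ shows that every policy with $\mathrm{Var}(P)\le V$ satisfies
$$\delta V_{\rm ES}=V_{\rm ES}-V\le C_3(1+\Lambda R).$$
Enlarge $V_0$ so that $V_0\ge2C_3$. The left side is then at least $2C_3$, and so $R\ge\delta\psi(\infty)/(2C_3)$.

It remains to prove the upper bound for $s<2$. Since $V_{\rm ES}/2\ge V_0$, (7) provides a policy with variance at most $V_{\rm ES}/2$ and rate at most $C$. At time zero, let the coordinator select this policy with probability $2\delta$ and Exact Scheduling otherwise, and announce its choice. The variance is at most $(1-\delta)V_{\rm ES}=V$, and the rate is at most $2\delta C$. ∎

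*Proof of Corollary 1.* The range of $V$ is contained in that of (8), so it suffices to estimate $J$. In case (i), $\psi(h)=0$ for $h\le\ell_0$. Hence $\bar\tau^{-1}\log s\le J(x)\le\ell_0^{-1}\log s$.

In case (ii), for $h\le\tau_{\min}$,
$$\tfrac h4\,\mathbb P(\ell\le h/2)\le\psi(h)\le h\,\mathbb P(\ell\le h).$$
So $\psi(1/\omega)\asymp\min(1,\omega^{-1-\beta})$, and integration gives $J(x)\asymp x^{1/(1+\beta)}$ for large $x$. For bounded $x$ with $s\ge2$, both sides are of constant order by (1). ∎

## Appendix D. Proof of Theorem 3

*Upper bound.* As in the proof of (7), we may assume that $V<V_{\rm ES}$ and $\Lambda\ge1$. Apply Lemma 2 with $\Delta=h=\ell_0/2$ and $q^2=V/(2C_2)$. Then $\Gamma(h)=0$, and the sum in the rate bound is empty. The upper bound follows.

For the lower bound, put $\kappa=2(1-\varepsilon)/\ell_0$. We show that there is $c_\varepsilon>0$, depending only on $F$ and $\varepsilon$, such that
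$$\int\mathrm{dist}(r_z,W)^2\,\mu(dz)\ge c_\varepsilon\Lambda T\tag{13}$$
for all large $T$, every measurable choice of feasible profiles, and every $W$ with $\dim W\le\kappa T$.

This suffices. For $\theta=1/(\bar\tau V)$ we have $\theta\,\mathrm{dist}(r_z,W)^2\le\theta\|r_z\|^2\le1$. Lemma 3 with $n=\lfloor\kappa T\rfloor$ and $D_i=\theta c_\varepsilon\Lambda T$ then gives
$$R\ln2\ge\frac\kappa2\ln\frac{c_\varepsilon\Lambda}{4\kappa\bar\tau V}-\frac1{\bar\tau}.$$

*Discretization.* For $\delta>0$, let $E_i=[(i-1)\delta,i\delta)$ and $k=\lceil\ell_0/\delta\rceil+3$. Let $l$ be the least integer with $(l-1)\delta\ge\sigma_1+\ell_0$. For small $\delta$ we have $l>k$ and $(l+k)\delta\le\sigma_2+\ell_0$.

Group the indices into consecutive blocks of $N$, and keep the $\lfloor T/(N\delta)\rfloor$ blocks that lie in $[0,T]$. A *frame* is an integer interval $[i,j]$ inside one block with $l\le j-i+1\le l+k+1$. Its *class* is the set of jobs with $a\in E_i$, $a+\tau\in E_j$ and $\ell\le\ell_0+\delta$.

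The classes are disjoint. For each frame, $(j-i)\delta$ lies in $[\sigma_1+\ell_0,\sigma_2+\ell_0]$. By the support condition, the marks with $|\tau-(j-i)\delta|<\delta/2$ and $\ell<\ell_0+\delta$ have positive probability. For such marks, a set of arrival times of measure at least $\delta/2$ belongs to the class. Only finitely many values of $j-i$ occur, so every class has $\mu$-measure at least $c_\delta\Lambda$ for some $c_\delta>0$.

Take a job in the class of $[i,j]$, and let $x$ be the vector of averages of its profile over the intervals $E_1,E_2,\dots$. Its entries lie in $[0,1]$ and vanish outside $[i,j]$. Their sum is $\sigma/\delta$, which is at least $j-i+1-k$. Call a vector *admissible* for $[i,j]$ if its entries lie in $[0,1]$, vanish outside $[i,j]$, and sum to at least $j-i+1-k$. The admissible vectors form a compact set. Each of them is nonzero and has at most $k$ zeros in $[i,j]$.

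*A rank bound.* Choose one admissible vector for every frame of a block, and let $W_0$ be their span. We claim that
$$\dim W_0\ge\frac{2\,(N-5(l+k))}{k+2}.\tag{14}$$
Let $\mathcal A$ be the set of first nonzero positions of nonzero vectors in $W_0$, and let $\mathcal B$ be the set of last nonzero positions. Vectors with distinct first positions are linearly independent, and the same holds for last positions. So $|\mathcal A|,|\mathcal B|\le\dim W_0$.

Let $\lambda(i,j)$ be the distance from $i$ to the first point of $\mathcal A$ at or after $i$, plus the distance from $j$ to the last point of $\mathcal B$ at or before $j$. Counting the leading and trailing zeros of the chosen vector shows that $\lambda(i,j)\le k$ for every frame.

Take $t$ such that $t$ and $t'=t+l-1$ are at least $2(l+k)$ away from the ends of the block. There are at least $N-5(l+k)$ such $t$. Away from the ends, any $k+1$ consecutive indices meet both $\mathcal A$ and $\mathcal B$. So there are consecutive points $a_1<a_2$ of $\mathcal A$ with $a_1<t\le a_2$, and consecutive points $b_1<b_2$ of $\mathcal B$ with $b_1\le t'<b_2$.

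Enlarge $[t,t']$ to $[a_1+1,b_2-1]$, one index at a time. Each step raises $\lambda$ by one, and the interval remains a frame through the first $k+1$ steps. Hence there are at most $k$ steps, and the final interval is a frame. The bound $\lambda\le k$ for this frame reads $(a_2-a_1)+(b_2-b_1)\le k+2$. Therefore
$$\frac1{a_2-a_1}+\frac1{b_2-b_1}\ge\frac4{k+2}.$$
Sum over $t$. Each gap of $\mathcal A$ or $\mathcal B$ contributes at most one to the left side, so the sum is at most $2\dim W_0$. This proves (14).

Since $(k+2)\delta\le\ell_0+6\delta$, we can fix $\delta$ small and then $N$ large so that $\dim W_0\ge d_0$ for every choice of vectors, where $d_0$ is an integer greater than $\kappa N\delta$.

*From rank to distance.* Consider the matrix whose columns are the vectors chosen in one block. Its $d_0$th singular value is continuous and positive on a compact set of choices. It is therefore at least some $s_0>0$.

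Now choose one job from every class. The matrix of their vectors is block diagonal, so it has at least $d_0\lfloor T/(N\delta)\rfloor$ singular values of size at least $s_0$. By the Eckart–Young theorem [16], the squared distances of the columns of a matrix from a $d$-dimensional subspace sum to at least the sum of its squared singular values after the $d$ largest.

The map $r\mapsto\sqrt\delta\,x$ is a linear contraction from $L^2[0,T]$ to Euclidean space, and the image of $W$ has dimension at most $\kappa T$. The chosen jobs thus satisfy
$$\sum\mathrm{dist}(r_z,W)^2\ge\delta s_0^2\big(d_0\lfloor T/(N\delta)\rfloor-\kappa T\big).$$
For large $T$, the right side is at least a positive constant times $T$. Take the infimum over the job in each class and multiply by $c_\delta\Lambda$. This gives (13). ∎
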